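# Deconvolution on Positive Definite Matrices: Minimax Rates from the Principal Minors of the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density on the $m\times m$ positive definite matrices, $m\ge2$, from data corrupted by a known, orthogonally invariant error. The rate of Kim and Richards depends on the decay of the error's spherical transform on the unitary spectrum. We show, for the same Sobolev classes and the same loss, that this transform may be replaced by the characteristic function of the error's logarithmic principal minors. If that function has exact polynomial order, and the error has an exponential moment in the Riemannian distance, the resulting rate is minimax. For errors that we construct, the new estimator beats that of Kim and Richards by a power of the sample size.

## 1 Introduction

Noisy positive definite matrices are recorded in diffusion tensor imaging, in the study of transmission lines, and whenever covariance matrices are estimated from short samples. In each case one would like to recover the distribution of the uncorrupted matrices. Kim and Richards [11] treated this as a deconvolution problem on $\mathcal P_m$, the space of $m\times m$ positive definite matrices, whose dimension is $d=m(m+1)/2$. Suppose that the spherical transform of the error decays no faster than the power $-\beta$ of the frequency. Their main theorem then bounds the mean integrated squared error, over a Sobolev class of order $\sigma>d/2$ and under a moment condition, by a multiple of
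$$n^{-2\sigma/(2\sigma+2\beta+d)}.\tag{1.1}$$

Haff, Kim, Koo and Richards [6] later studied logarithmic minimax rates for Wishart errors. The hyperbolic plane is treated in [10], band-limited functions in [16], and error-free data on noncompact symmetric spaces in [2, 3]. The deconvolution results among these measure the error by its transform on the unitary spectrum, as Fan [5] does on the real line.

We shall show that the unitary spectrum does not determine the rate when $m\ge2$. The spherical transform extends to a family of functions $\varphi_\tau$, $0\le\tau\le1$. Here $\varphi_0$ is the transform used in [11], and $\varphi_1$ is the ordinary characteristic function of the logarithms of the ratios of successive principal minors of the error. The error law is assumed known throughout.

- Theorem 1 gives the rate (1.1), for all $\sigma>0$ and with no moment condition, when the decay hypothesis holds for any one $\varphi_\tau$.
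- Theorem 2 gives the matching lower bound from an upper bound on $|\varphi_1|$ and an exponential moment of the error.
- Theorem 3 shows that the gain can be a power of $n$. For any $\beta>\beta_1>m(m-1)/4$, there is an error for which the estimator of [11] can do no better than (1.1), while the minimax exponent has $\beta_1$ in place of $\beta$. There are also errors whose transform $\varphi_0$ is uniformly close, in ratio, to the Wishart transform and which admit polynomial rates.

The errors in Theorem 3 are constructed for the purpose; we claim no faster rate for the Wishart law itself.

Inversion along a shifted contour has been used on the real line to avoid zeros [4], and our ridge regularization follows Hall and Meister [7]. On $\mathcal P_m$, shifting the contour in the usual inversion formula gives a kernel that need not be square integrable. We overcome this by means of an approximate inversion formula which uses only directions in the open Bruhat cell.

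## 2 Preliminaries

$K$: The orthogonal group $O(m)$, $m\ge2$, with normalized Haar measure $\mathrm dk$. Functions on $K$ are assumed to be unchanged when a column changes sign.

$|w_j|$: The leading principal minor of order $j$ of $w\in\mathcal P_m$, with $|w_0|=1$.

$\ell(w)$: The vector with entries $\log(|w_j|/|w_{j-1}|)$, $1\le j\le m$.

$\mathrm d_*w$: The invariant measure $|w|^{-(m+1)/2}\prod_{j\le l}\mathrm dw_{jl}$. Densities and the $L^2$ norm $\|\cdot\|$ refer to it.

$\operatorname{dist}$: The invariant distance; $\operatorname{dist}(w,I)$ is the Euclidean norm of the vector of log-eigenvalues of $w$.

$\varrho$: The vector with entries $(m+1-2j)/4$.

For $r\in\mathbb C^m$ and $u\in\mathbb R^m$, put $r_{jl}=r_j-r_l$, $\langle u\rangle=(1+|u|^2)^{1/2}$, and
$$V(r)=\prod_{j<l}r_{jl},\qquad \omega(u)=\prod_{j<l}(1+|u_{jl}|).$$
Thus $\omega(u)\ll\langle u\rangle^{d-m}$ and $\omega(u+v)\le\omega(u)\omega(v)$. Here $A\ll B$ means $A\le CB$, and $A\asymp B$ means $A\ll B\ll A$.

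### The Deconvolution Problem on $\mathcal P_m$

Let $X$ have density $f$, and let $\varepsilon$ be independent of $X$, with a known law $\mu$ invariant under $w\mapsto k'wk$, $k\in K$. We observe independent copies $Y_1,\dots,Y_n$ of
$$Y=X^{1/2}\varepsilon X^{1/2}.$$
The factors are written in the other order in [11]. The order above, used in [6], is the one that yields the convolution identity on which [11] rests.

### Power Functions and Cholesky Factors

The power function, its modulus on one line, and the spherical function are
$$e_r(w)=e^{(r-\varrho)\cdot\ell(w)},\qquad P(w)=e_{-\varrho}(w),\qquad h_r(w)=\int_Ke_r(k'wk)\,\mathrm dk .$$
The function $h_r$ is symmetric in $r_1,\dots,r_m$, and $e_re_{-r}=P$.

Write $w=t_w't_w$, with $t_w$ upper triangular with positive diagonal. Define
$$y\ominus x=(t_x^{-1})'\,y\,t_x^{-1},$$
and define $\kappa(w,k)\in K$ by $t_wk=\kappa(w,k)\,t_{k'wk}$. Since $\ell(t'wt)=\ell(w)+\ell(t't)$ for upper triangular $t$,
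$$e_r(k'yk)=e_r\big(\kappa'(y\ominus x)\kappa\big)\,e_r(k'xk),\qquad \kappa=\kappa(x,k).\tag{2.1}$$
We use two changes of variable [9, Ch. I, §5]:
$$\int_KF(\kappa(w,k))P(k'wk)\,\mathrm dk=\int_KF\,\mathrm dk,\qquad \int F(y\ominus x)\,\mathrm d_*x=\int FP\,\mathrm d_*w .\tag{2.2}$$
The second holds because $\mathrm d_*w$ and $P\,\mathrm d_*w$ are the right and left Haar measures in the variable $t_w$.

### The Transform of the Error

Put $\widehat\mu(r)=\mathbb E\,e_r(\varepsilon)=\mathbb E\,h_r(\varepsilon)$ and
$$\varphi_\tau(u)=\widehat\mu(\tau\varrho+iu),\qquad -1\le\tau\le1 .$$
By (2.2), $|\varphi_\tau|\le1$. By symmetry, $\varphi_{-\tau}$ is $\varphi_\tau$ with its arguments reversed. In particular,
$$\varphi_1(u)=\mathbb E\,e^{iu\cdot\ell(\varepsilon)} .$$
For invertible $g$ and $r$ on these lines, the QR factorization of $X^{1/2}g$ gives
$$\mathbb E\,[e_r(g'Yg)\mid X]=\widehat\mu(r)\,e_r(g'Xg).\tag{2.3}$$

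### The Helgason-Fourier Transform and Plancherel Formulas

We put $\mathcal Hf(r,k)=\int f(w)e_r(k'wk)\,\mathrm d_*w$, omitting the complex conjugation used in [11]. For $K$-invariant $f$ we write $\widehat f(r)$. The Plancherel formula [17] is
$$\|f\|^2=\iint|\mathcal Hf(iu,k)|^2\,\Omega_0(iu)\,\mathrm dk\,\mathrm du,\qquad \Omega_0(iu)=C\prod_{j<l}u_{jl}\tanh(\pi u_{jl})\asymp\frac{|V(u)|^2}{\omega(u)}.\tag{2.4}$$
A bounded symmetric function $A$ on $i\mathbb R^m$ defines a bounded operator $A(D)$, which multiplies $\mathcal Hf$ by $A$. The Laplacian $\Delta$ has multiplier $\lambda_r=|\varrho|^2-r\cdot r$. For $\sigma,Q>0$, let $H_\sigma(Q)$ be the set of square integrable densities with $\|\Delta^{\sigma/2}f\|^2<Q$.

We need two further published results.

**Harish-Chandra's Plancherel theorem** [8]. Let $\Pi_r(g)$, for $g=k_1t_w\in GL_m(\mathbb R)$, act on functions on $K$ by
$$\Pi_r(g)\chi(k)=e_r(k'wk)\,\chi(k_1\kappa(w,k)).$$
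Then $g\mapsto\Pi_{iu}(g^{-1})$ is the spherical principal series, and $\mathrm dk_1\,\mathrm d_*w$ is Haar measure. Discarding the other series from the Plancherel formula leaves, for $\Phi\in L^1\cap L^2(GL_m(\mathbb R))$,
$$\int\|\Pi_{iu}(\Phi)\|_{\rm HS}^2\,\Omega_0(iu)\,\mathrm du\le C\|\Phi\|_2^2 .\tag{2.5}$$

**The Paley-Wiener theorem** [1; 9, Ch. IV, §7]. For $x\in\mathbb R^m$, let $\nu(x)=\frac14\sum_{j<l}|x_{jl}|$, the maximum of $\varrho\cdot x$ over all orderings of $x$. The relation $\widehat g(r)=\int F(x)e^{r\cdot x}\mathrm dx$ is a bijection between real $K$-invariant $g\in C_c^\infty(\mathcal P_m)$ and real symmetric $F\in C_c^\infty(\mathbb R^m)$. If $F$ is supported in $\{|x|\le R\}$, or in $\{\nu(x)\le R\}$, then the log-eigenvalues of each point in the support of $g$ lie in the same set. (The cited statements concern $SL_m(\mathbb R)$, and are applied on each level set of the determinant.)

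## 3 Deconvolution Density Estimation on $\mathcal P_m$

For $1\le j<m$, let $a_j(k)\in[0,1]$ be the square of the minor formed by the last $j$ rows and first $j$ columns of $k\in K$. Put $a=a_1\cdots a_{m-1}$. The set $\{a>0\}$ is the open Bruhat cell; it has full measure.

For a bounded function $\chi$ on $K$, a function $\Omega$ of polynomial growth, and $f\in C_c^\infty(\mathcal P_m)$, define
$$h_r^\chi(w)=\int_K\chi(k)e_r(k'wk)\,\mathrm dk,\qquad \mathcal E_{\chi,\Omega}f(x)=\int_{\mathbb R^m}\Omega(iu)\Big(\int f(y)\,h^\chi_{iu}(y\ominus x)\,\mathrm d_*y\Big)\mathrm du .$$
Helgason's inversion formula says that $\mathcal E_{1,\Omega_0}$ is the identity.

**Proposition 1.** There are $\chi\in C^\infty(K)$, with support contained in $\{a>0\}$, and a constant $c$, both depending only on $m$, with the following property. If
$$\Omega(r)=c\prod_{j<l}(r_{jl}+\tfrac12)\tan(\pi r_{jl}),$$
then $\|\mathcal E_{\chi,\Omega}f-f\|\le\frac12\|f\|$ for all $f\in C_c^\infty(\mathcal P_m)$.

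Fix this $\chi$ and $\Omega$. Then $\mathcal E=\mathcal E_{\chi,\Omega}$ extends to an invertible operator on $L^2$, with $\|\mathcal E^{-1}\|\le2$. Fix also $\tau\in[0,1]$, and for $B\in L^1(\mathbb R^m)$ define the bounded function
$$L_B(w)=\int B(u)\,h^\chi_{-\tau\varrho+iu}(w)\,\mathrm du .$$

**Proposition 2.** There is a constant $C$, depending only on $m$, such that for all $y\in\mathcal P_m$,
$$\int|L_B(y\ominus x)|^2\,\mathrm d_*x\le C\int\frac{|B(u)|^2}{\omega(u)}\,\mathrm du .$$

### The Estimator

For a smoothing parameter $T\ge1$, let
$$A_T(r)=\prod_{j<l}\prod_{p=1}^m\frac{(p-\frac12)^2-r_{jl}^2}{m^2-r_{jl}^2}\ \int_{|v|^2\le T}e^{(r-iv)\cdot(r-iv)}\,\mathrm dv .$$
This function is symmetric and bounded on $i\mathbb R^m$. For $|u|^2\le T$, $A_T(iu)$ is bounded below by a positive constant depending only on $m$. Hence the operator $M_T$ with multiplier $\mathbf 1_{\{|u|^2\le T\}}/A_T(iu)$ is bounded uniformly in $T$.

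The rational factor cancels the poles of $\Omega$, so $A_T\Omega$ is holomorphic where all $|\operatorname{Re}r_{jl}|<m$. The function $B_T(u)=(A_T\Omega)(-\tau\varrho+iu)$ satisfies
$$|B_T(u)|\le C\omega(u)\exp\{-\tfrac12(|u|-\sqrt T)_+^2\}.\tag{3.1}$$
Our estimator is
$$f_n=\operatorname{Re}\,M_T\,\mathcal E^{-1}\Big[\frac1n\sum_{p=1}^nL_{B_{n,T}}(Y_p\ominus\cdot)\Big],\qquad B_{n,T}=\frac{n\,\overline{\varphi_{-\tau}}}{1+n|\varphi_{-\tau}|^2}\,B_T .\tag{3.2}$$

## 4 Rates of Convergence of the Estimator

$\mathcal R_n$: The infimum, over all estimators $\tilde f$, of $\sup_{f\in H_\sigma(Q)}\mathbb E\|\tilde f-f\|^2$.

**Theorem 1.** There is a constant $C$, depending only on $m$, such that for every $K$-invariant error law, all $\tau\in[0,1]$, $T\ge1$, $\sigma,Q>0$, and all $f\in H_\sigma(Q)$,
$$\mathbb E\|f_n-f\|^2\le QT^{-\sigma}+Ce^{-T/2}+C\int_{|u|^2\le4T}\frac{\omega(u)\,\mathrm du}{1+n|\varphi_\tau(u)|^2}.\tag{4.1}$$
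In particular, suppose that $|\varphi_\tau(u)|\gg\langle u\rangle^{-\beta}$ on $\mathbb R^m$, for some $\tau\in[0,1]$ and $\beta\ge0$. Then $T=n^{2/(2\sigma+2\beta+d)}$ gives
$$\sup_{f\in H_\sigma(Q)}\mathbb E\|f_n-f\|^2\ll n^{-2\sigma/(2\sigma+2\beta+d)}.$$

For $\tau=0$ this is the hypothesis and the rate of [11, Theorem 1]. Similarly, if $|\varphi_\tau(u)|^{-2}\ll\exp(|u|^{2\beta}/\gamma)$ with $\beta,\gamma>0$, then $T=\frac14(\frac\gamma2\log n)^{1/\beta}$ gives the rate $(\log n)^{-\sigma/\beta}$. This extends [11, Theorem 2] to every $\tau$.

**Theorem 2.** Suppose that $\mathbb E\,e^{c\operatorname{dist}(\varepsilon,I)}<\infty$ for some $c>0$. Suppose also that, for some $\beta\ge0$ and some nonzero polynomial $S$,
$$|S(u)\varphi_1(u)|\ll\langle u\rangle^{\deg S-\beta},\qquad u\in\mathbb R^m.\tag{4.2}$$
Then $\mathcal R_n\gg n^{-2\sigma/(2\sigma+2\beta+d)}$ for all $\sigma,Q>0$.

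The simplest case is $S=1$. Other choices allow slower decay near exceptional directions. No condition is placed on derivatives of $\varphi_1$.

**Corollary.** Under the hypotheses of Theorem 2, suppose also that $|\varphi_1(u)|\gg\langle u\rangle^{-\beta}$. Then $\mathcal R_n\asymp n^{-2\sigma/(2\sigma+2\beta+d)}$, and (3.2) with $\tau=1$ attains this rate.

**Example.** Let $\widehat\mu(r)=(1+\gamma\lambda_r)^{-\beta/2}$ with $\beta,\gamma>0$. This is a gamma mixture of the heat kernels, which have transforms $e^{-s\lambda_r}$. By the semigroup property, the triangle inequality and Jensen's inequality, the heat kernel at time $s$ satisfies $\mathbb E\,e^{c\operatorname{dist}(\cdot,I)}\le e^{Cc(1+s)}$ for $0<c\le1$. So $\mu$ has an exponential moment. Since $\lambda_{\varrho+iu}=|u|^2-2i\varrho\cdot u$, the Corollary applies.

**Example.** Let $\varepsilon$ have the matrix beta distribution with parameters $p,q>(m-1)/2$. The variables $e^{\ell_j(\varepsilon)}$ are independent beta variables with parameters $p-(j-1)/2$ and $q$ [12, Theorem 3.3.3]. Hence $|\varphi_1(u)|\asymp\prod_j(1+|u_j|)^{-q}$. Also $\operatorname{dist}(\varepsilon,I)\le-\log|\varepsilon|$, which has an exponential moment. The Corollary, with $S=(u_1\cdots u_m)^{\lceil q\rceil}$, gives $\mathcal R_n\asymp n^{-2\sigma/(2\sigma+2mq+d)}$.

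### Errors That Agree on the Unitary Spectrum

**Theorem 3.** Let $\beta_1>m(m-1)/4$ and $0<\eta<1$. Let $\mu_0$ be a $K$-invariant law with $|\widehat{\mu_0}(iu)|\gg e^{-C|u|}$ for some $C$. Then there is a $K$-invariant law $\mu$ such that
$$\big|\widehat\mu(iu)/\widehat{\mu_0}(iu)-1\big|\le\eta\quad\text{for all }u,\qquad\text{and}\qquad \mathcal R_n\le n^{-2\sigma/(2\sigma+2\beta_1+d)+o(1)}$$
for all $\sigma,Q>0$. The rate is attained by (3.2) with $\tau=1$.

If $\widehat{\mu_0}=(1+\gamma\lambda_r)^{-\beta/2}$ with $\beta>\beta_1$, then $\mu$ can be chosen so that also $\mathcal R_n\gg n^{-2\sigma/(2\sigma+2\beta_1+d)}$. For this $\mu$, the estimator of [11], with any nonrandom cut-off, has maximal risk $\gg n^{-2\sigma/(2\sigma+2\beta+d)}$.

The Wishart law satisfies the hypothesis on $\mu_0$ [11, §4]. For the corresponding $\mu$, the bounds of [11] are logarithmic, while the minimax risk decays polynomially.

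## 5 Proofs

### A Weighted Plancherel Inequality

For $g\in C_c(\mathcal P_m)$, put
$$\mathcal H_\chi g(r,k)=\int g(w)\,\chi(\kappa(w,k))\,e_r(k'wk)\,\mathrm d_*w .$$
For $0\le j<m$, put
$$V_j(u)=\prod_{p\le j,\ l>p}(1+|u_{pl}|)\prod_{j<p<l}|u_{pl}|,$$
so that $V_0=|V|$ and $V_{m-1}=\omega$.

**Lemma 1.** Let $\chi\in C^\infty(K)$, $1\le j<m$, $\theta\in\mathbb R$, and $\chi_\theta=\chi\cdot(a_1\cdots a_j)^{1/2}a_j^{i\theta}$. There is a constant $C$, independent of $\theta$ and $g$, such that
$$\iint|\mathcal H_{\chi_\theta}g(iu,k)|^2\,\frac{V_j(u)^2}{\omega(u)}\,\mathrm dk\,\mathrm du\le C(1+|\theta|)^C\|g\|^2 .$$

*Proof.* Write $\chi=\int\xi(k_1)\chi'(k_1\cdot)\,\mathrm dk_1$ with $\xi,\chi'\in L^2(K)$. For example, take $\chi'=(1+\Delta_K)^N\chi$ and let $\xi$ be the kernel of $(1+\Delta_K)^{-N}$, for large $N$. With $\Phi(k_1t_w)=\xi(k_1)g(w)$, we have $\mathcal H_\chi g(iu,\cdot)=\Pi_{iu}(\Phi)\chi'$. So (2.5) gives
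$$\iint|V(iu)\,\mathcal H_\chi g(iu,k)|^2\,\omega(u)^{-1}\,\mathrm dk\,\mathrm du\ll\|g\|^2.\tag{5.1}$$

Taking lower left minors in $t_wk=\kappa\,t_{k'wk}$ gives
$$a_p(\kappa(w,k))=\frac{a_p(k)\,q_p(w)}{|(k'wk)_p|},\qquad q_p(w)=\frac{|w|}{|w_{m-p}|}.\tag{5.2}$$
For $z\in\mathbb C^{m-1}$ with all $\operatorname{Re}z_p\ge0$, write $a^z=\prod a_p^{z_p}$ and $q^z=\prod q_p^{z_p}$. Define $\tilde z\in\mathbb C^m$ by $\tilde z_l=\sum_{p\ge l}z_p$. By (5.2),
$$\mathcal H_{\chi a^z}g(r,k)=a^z(k)\,\mathcal H_\chi(gq^z)(r-\tilde z,k).$$

Take a bounded, compactly supported $F$ with $\iint|F|^2\omega\le1$, and set
$$J(z)=\prod_p(1+z_p)^{-d}\iint V(iu-\tilde z)\,\mathcal H_{\chi a^z}g(iu,k)\,F(u,k)\,\mathrm dk\,\mathrm du .$$
Since $|a^z|\le1$, $J$ is bounded and holomorphic on the product of right half-planes, and continuous on its closure. When $z$ is purely imaginary, $|a^z|=|q^z|=1$ almost everywhere. Then (5.1), a translation in $u$, and the submultiplicativity of $\omega$ give $|J(z)|\ll\|g\|$, uniformly in $F$. By the Phragmén-Lindelöf principle in each variable, this bound holds for all $z$.

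Now take $z=(\frac12,\dots,\frac12,\frac12+i\theta,0,\dots,0)$, with $j$ nonzero entries. For $p<l$, the difference $\tilde z_p-\tilde z_l$ has real part at least $\frac12$ if $p\le j$, and vanishes if $p>j$. Hence $V_j(u)\ll(1+|\theta|)^d|V(iu-\tilde z)|$. Taking the supremum over $F$ proves the lemma. ∎

We shall use two consequences. First, if $\chi$ is smooth with support in $\{a>0\}$, then $\chi a^{-1/2}$ is smooth, so
$$\iint|\mathcal H_\chi g(iu,k)|^2\,\omega(u)\,\mathrm dk\,\mathrm du\ll\|g\|^2.\tag{5.3}$$
Second, the product of the identities (5.2) is $a(\kappa(w,k))=a(k)P(w)P(k'wk)$. So Lemma 1, with $\chi=1$ and $j=m-1$ and applied to $gP^{-1/2}$, gives
$$\iint|\mathcal Hg(-\varrho+iu,k)|^2\,a(k)\,\omega(u)\,\mathrm dk\,\mathrm du\ll\|gP^{-1/2}\|^2.\tag{5.4}$$

Finally, (2.1) and (2.2) show that
$$h^\chi_r(y\ominus x)=\int_Ke_r(k'yk)\,e_{-r}(k'xk)\,\chi(\kappa(x,k))\,\mathrm dk.\tag{5.5}$$
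Therefore, for any bounded $\chi$ and any $\Omega$ of polynomial growth,
$$\int g\,\mathcal E_{\chi,\Omega}f\,\mathrm d_*x=\iint\Omega(iu)\,\mathcal Hf(iu,k)\,\mathcal H_\chi g(-iu,k)\,\mathrm dk\,\mathrm du.\tag{5.6}$$

### Restricting the Directions

Let $k_1,\dots,k_m$ be the columns of $k$. Expanding the minor along its last column gives $a_j(k)=(v\cdot k_j)^2$. The cofactor vector $v$ is a polynomial in $k_1,\dots,k_{j-1}$ and is orthogonal to these columns. Put $N_j=|v|^2$. Then $N_j\ge a_{j-1}$, where $a_0=1$, and $\sum_{l\ge j}(v\cdot k_l)^2=N_j$.

The next identity is a symmetrization formula of the kind familiar from graded Hecke algebras [15, 14]. We prove it directly.

**Lemma 2.** Let $1\le j<m$. Let $\chi$ be smooth, depend only on $k_1,\dots,k_{j-1}$, and have support in $\{a_{j-1}>0\}$. Let $r$ have distinct coordinates, and let $r^{(l)}$ be $r$ with $r_j$ and $r_l$ interchanged. Then
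$$h_r^\chi=\sum_{l=j}^m\ \prod_{p\ge j,\ p\ne l}\Big(1+\frac1{2r_{lp}}\Big)\,h^{\chi a_j/N_j}_{r^{(l)}} .$$

*Proof.* Fix $w$. For $l\ge j$, put $\Phi_l(r)=h_r^{\chi(v\cdot k_l)^2/N_j}(w)$, so that $h_r^\chi(w)=\sum_{l\ge j}\Phi_l(r)$.

Let $j\le p<m$ and $\zeta=r_p-r_{p+1}$. Rotate the columns $k_p,k_{p+1}$ through an angle $\theta$. Among the leading minors of $k'wk$, only the $p$th changes. Diagonalizing the corresponding $2\times2$ Schur complement shows that $e_r(k'wk)$ is the product of
$$\{\cosh s+\sinh s\,\cos2(\theta-\theta_0)\}^{\zeta-1/2}$$
and a factor that is independent of $\theta$ and symmetric in $r_p,r_{p+1}$. Here $s$ and $\theta_0$ do not depend on $r$. The function $(v\cdot k_p)^2-(v\cdot k_{p+1})^2$ is a linear combination of $\cos2\theta$ and $\sin2\theta$.

Let $I_b(\zeta)=\int_0^\pi(\cosh s+\sinh s\cos\phi)^{\zeta-1/2}\cos b\phi\,\mathrm d\phi$. Then $I_0(\zeta)$ and $(\zeta+\frac12)I_1(\zeta)$ equal $\pi$ times the Legendre functions $P^0_{\zeta-1/2}(\cosh s)$ and $P^1_{\zeta-1/2}(\cosh s)$, which are even in $\zeta$ [13, §§14.9, 14.12]. Averaging over $\theta$, we find that the functions
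$$\Phi_l\ \ (l\ne p,p+1),\qquad\Phi_p+\Phi_{p+1},\qquad(\zeta+\tfrac12)(\Phi_p-\Phi_{p+1})$$
are invariant under the interchange $s_p$ of $r_p$ and $r_{p+1}$. Consequently,
$$\Phi_{p+1}(r)=\frac1{2\zeta}\Phi_p(r)+\Big(1-\frac1{2\zeta}\Big)\Phi_p(s_pr).\tag{5.7}$$

In particular, $\Phi_j$ is symmetric in $r_{j+1},\dots,r_m$. Define a linear functional $\Lambda$ on the span of the functions $(x-r_l)^{-1}$, $l\ge j$, by $\Lambda[(x-r_l)^{-1}]=\Phi_j(r^{(l)})$. It does not depend on the ordering of $r_j,\dots,r_m$. Put
$$G_p(x)=\prod_{l=j}^p\Big(1+\frac1{2(x-r_l)}\Big),\qquad G_{j-1}=1 .$$
For every ordering, we claim that
$$\Phi_p(r)=\Lambda\Big[\frac{G_{p-1}(x)}{x-r_p}\Big]=2\Lambda[G_p-G_{p-1}].$$
This is clear for $p=j$. The induction step follows from (5.7) and the identity
$$\Big(1+\frac1{2(x-r_p)}\Big)\frac1{x-r_{p+1}}=\frac1{2\zeta}\,\frac1{x-r_p}+\Big(1-\frac1{2\zeta}\Big)\frac1{x-r_{p+1}} .$$
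Summing over $p$ gives $h_r^\chi(w)=2\Lambda[G_m-1]$. Expanding $G_m-1$ in partial fractions completes the proof. ∎

*Proof of Proposition 1.* Starting from $\Omega_0$, define
$$\Omega_j(r)=(m-j+1)\,\Omega_{j-1}(r)\prod_{l>j}\Big(1+\frac1{2r_{jl}}\Big),\qquad 1\le j<m .$$
Then $\Omega_j$ is symmetric in $r_{j+1},\dots,r_m$, and $|\Omega_j(iu)|\ll V_0V_j/\omega$. The function $\Omega_{m-1}$ has the form stated for $\Omega$.

Fix a smooth function $\psi$, equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi_0=1$ and
$$\chi_j=\chi_{j-1}\,\frac{a_j}{N_j}\,\{1-\psi(a_j/\delta_j)\},$$
where the numbers $\delta_j>0$ will be chosen successively. By induction, $\chi_j$ is smooth, depends only on $k_1,\dots,k_j$, and has support in $\{a_1\cdots a_j>0\}$.

By Lemma 2 and the symmetry of $\Omega_{j-1}$,
$$\mathcal E_{\chi_{j-1},\Omega_{j-1}}=\mathcal E_{\chi_{j-1}a_j/N_j,\,\Omega_j}=\mathcal E_{\chi_j,\Omega_j}+\mathcal E_{\chi^*,\Omega_j},\qquad \chi^*=\chi_{j-1}\frac{a_j}{N_j}\psi(a_j/\delta_j).$$
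The function $s\mapsto e^{s/2}\psi(e^s)$ is a Schwartz function. Hence $x^{1/2}\psi(x)=\int\vartheta(\theta)x^{i\theta}\mathrm d\theta$ for $x>0$, with $\vartheta$ a Schwartz function. It follows that, almost everywhere,
$$\chi^*=\delta_j^{1/2}\int\vartheta(\theta)\,\delta_j^{-i\theta}\,\tilde\chi\cdot(a_1\cdots a_j)^{1/2}a_j^{i\theta}\,\mathrm d\theta,\qquad \tilde\chi=\frac{\chi_{j-1}}{N_j(a_1\cdots a_{j-1})^{1/2}} .$$
The function $\tilde\chi$ is smooth and does not depend on $\delta_j$.

Apply the Cauchy-Schwarz inequality in (5.6), using (2.4) for $f$ and Lemma 1 for $g$. This gives $\|\mathcal E_{\chi^*,\Omega_j}f\|\le C\delta_j^{1/2}\|f\|$, with $C$ depending only on $m$, $\psi$ and $\delta_1,\dots,\delta_{j-1}$. Choose $\delta_j$ so that $C\delta_j^{1/2}\le1/(2m)$. Summing over $j$ proves the proposition, with $\chi=\chi_{m-1}$. ∎

*Proof of Proposition 2.* By (2.2), the integral to be bounded is $\|L_BP^{1/2}\|^2$. Normalize $B$ so that $\int|B|^2/\omega=1$.

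For $\tau=0$, (5.5) with $y=I$ gives
$$\int g(x)L_B(I\ominus x)\,\mathrm d_*x=\iint B(u)\,\mathcal H_\chi g(-iu,k)\,\mathrm dk\,\mathrm du,$$
which is $O(\|g\|)$ by (5.3). This settles the case $\tau=0$.

For general $\tau$ and $g\in C_c(\mathcal P_m)$, we have $\int gL_B\,\mathrm d_*w=J(\tau)$, where
$$J(\zeta)=\iint B(u)\,\chi(k)\,\mathcal Hg(-\zeta\varrho+iu,k)\,\mathrm dk\,\mathrm du .$$
Thus $|J(0)|\ll\|gP^{-1/2}\|$. The same bound holds for $J(1)$, by (5.4) and the boundedness of $\chi^2/a$.

Adding $i\theta$ to $\zeta$ translates $B$, so it multiplies these two bounds by at most $C(1+|\theta|)^d$. The three lines theorem, applied to $J(\zeta)/(1+\zeta)^d$, gives $|J(\tau)|\ll\|gP^{-1/2}\|$ for all $\tau\in[0,1]$. The result follows by duality. ∎

### The Upper Bound

*Proof of Theorem 1.* Put $\mathcal L_Bf(x)=\int L_B(y\ominus x)f(y)\,\mathrm d_*y$. Proposition 2 and Minkowski's inequality give
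$$\|\mathcal L_Bf\|^2\le C\|f\|_1^2\int|B|^2/\omega .\tag{5.8}$$

By (5.3), formula (5.6) for $\mathcal E$ extends to all $f\in L^2$. Hence, for $f\in C_c^\infty$, we have $\mathcal EA_T(D)f=\mathcal E_{\chi,A_T\Omega}f$. The integrand defining the right side is holomorphic in $r$ where all $|\operatorname{Re}r_{jl}|<m$, and it has Gaussian decay. Moving the contour from $i\mathbb R^m$ to $-\tau\varrho+i\mathbb R^m$ gives
$$\mathcal EA_T(D)f=\mathcal L_{B_T}f .$$
By (5.8), this identity extends to $f\in L^1\cap L^2$. Thus $f_T=M_T\mathcal E^{-1}\mathcal L_{B_T}f$ is the projection of $f$ onto the frequencies $|u|^2\le T$, and $\|f-f_T\|^2\le QT^{-\sigma}$.

By (2.3), the random element $Z_p=L_{B_{n,T}}(Y_p\ominus\cdot)$ of $L^2$ has mean $\mathcal L_{\varphi_{-\tau}B_{n,T}}f$. Proposition 2 bounds its norm, and (5.8) bounds its bias. Therefore
$$\mathbb E\Big\|\frac1n\sum_pZ_p-\mathcal L_{B_T}f\Big\|^2\le C\int\frac{n^{-1}|B_{n,T}|^2+|\varphi_{-\tau}B_{n,T}-B_T|^2}{\omega}\,\mathrm du=C\int\frac{|B_T|^2\,\mathrm du}{\omega\,(1+n|\varphi_{-\tau}|^2)} .$$
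Since $M_T\mathcal E^{-1}$ is uniformly bounded, the same bound holds for $\mathbb E\|f_n-f_T\|^2$. Moreover, $f_n-f_T$ is orthogonal to $f-f_T$.

By (3.1), the region $|u|^2>4T$ contributes $O(e^{-T/2})$. Reversing the coordinates of $u$ now gives (4.1). Under the polynomial hypothesis, the integral in (4.1) is $O(T^{\beta+d/2}/n)$, which yields the stated rate. ∎

### The Lower Bound

For $w\in\mathcal P_m$, let $\nu(w)$ be the value of $\nu$ at the log-eigenvalues of $w$. Operator norms of exterior powers are submultiplicative, so
$$\nu(y)\le\nu(x)+\nu(y\ominus x),\qquad \nu(w)\le|\varrho|\operatorname{dist}(w,I).\tag{5.9}$$
Let $\mathcal B(R)$ be the ball of radius $R$ about $I$. In polar coordinates, $\mathrm d_*w$ has density proportional to $\prod_{j<l}\sinh(|x_{jl}|/2)$ in the log-eigenvalues $x$. Hence
$$\int_{\mathcal B(R)}e^{-2\nu}\,\mathrm d_*w\asymp R^m,\qquad R\ge1 .\tag{5.10}$$
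Let $Uf(y)=\mathbb Ef(y^{1/2}\varepsilon^{-1}y^{1/2})$. This is the density of $Y$ when $X$ has density $f$. The operator $U$ commutes with the action of $GL_m(\mathbb R)$.

The cut-off argument in the next lemma is due to Anker [1].

**Lemma 3.** For real $K$-invariant $g\in C_c^\infty(\mathcal P_m)$,
$$\int(Ug)^2e^{2\nu}\,\mathrm d_*w\ll\int|\widehat g(\varrho+iu)\varphi_1(u)|^2\langle u\rangle^{d-m}\,\mathrm du .$$

*Proof.* We may assume that $\mu$ is a compactly supported finite measure. The general case follows by restricting $\mu$ to balls and using Fatou's lemma, since the restricted transforms converge uniformly to $\varphi_1$. Then $G=Ug$ is smooth and compactly supported, with $\widehat G=\widehat g\,\widehat\mu$. Let $F$ correspond to $G$ in the Paley-Wiener theorem.

Let $\Sigma(x)$ be the sum of $e^{\varrho\cdot x}$ over all orderings of $x$. Then $\Sigma\ge e^\nu$, and all derivatives of $\log\Sigma$ of positive order are bounded. Put $\psi_l=1-\psi(2e^{-l}\Sigma)$ for integers $l\ge0$. The function $(1-\psi_l)F$ is supported in $\{\nu\le l\}$. So, on $\{\nu>l\}$, $G$ agrees with the function corresponding to $\psi_lF$.

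Let $W^s$ be the Euclidean Sobolev space of order $s=(d-m)/2$. By (2.4),
$$\int G^2e^{2\nu}\,\mathrm d_*w\ll\sum_{l\ge0}e^{2l}\int_{\nu>l}G^2\,\mathrm d_*w\ll\sum_{l\ge0}\|e^l\psi_lF\|_{W^s}^2 .$$
The sequence $(e^l\psi_l/\Sigma)_l$, and each of its derivatives, is bounded in $\ell^2$ uniformly in $x$. By Leibniz's rule and interpolation, the last sum is $O(\|\Sigma F\|_{W^s}^2)$. By symmetry of $F$, $\|\Sigma F\|_{W^s}\le m!\,\|e^{\varrho\cdot x}F\|_{W^s}$. Finally, $e^{\varrho\cdot x}F$ has Fourier transform $\widehat G(\varrho+iu)$. ∎

*Proof of Theorem 2.* Put $\delta=n^{-1/(2\sigma+2\beta+d)}$.

*The perturbation.* Choose a nonzero real symmetric polynomial $S^*(r)$, of degree $N\ge\beta$, such that $S^*(\varrho)=0$ and $S(u)$ divides $S^*(\varrho+iu)$. To obtain one, multiply together all permutations of $S(-i(r-\varrho))$, the polynomials with the conjugate coefficients, and a positive power of $\lambda_r$. By (4.2),
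$$|S^*(\varrho+iu)\varphi_1(u)|\ll\langle u\rangle^{N-\beta}.$$
Let $b\in C_c^\infty(\mathbb R^m)$ be real, radial, nonzero and supported in the unit ball. Define $g$ by
$$\widehat g(r)=\delta^{d+N}S^*(r)\int b(x)e^{\delta r\cdot x}\,\mathrm dx .$$
Then $g$ is real, smooth and supported in $\mathcal B(\delta)$, and $\int g=\widehat g(\varrho)=0$. Substitute $u=v/\delta$ in the inversion formula, in (2.4), and in Lemma 3. For small $\delta$ and each fixed integer $p\ge0$, this gives
$$\|g\|_\infty\ll1,\qquad\|g\|^2\asymp\delta^d,\qquad\|\Delta^pg\|^2\ll\delta^{d-4p},\qquad\int(Ug)^2e^{2\nu}\,\mathrm d_*w\ll\delta^{d+2\beta}.\tag{5.11}$$

*The base density.* Let $R=C_1\log n$, where $C_1\ge1$ is so large that $\mathbb P\{\operatorname{dist}(\varepsilon,I)>R\}\ll1/n$. Put $p_0=R^{-m}e^{-2\nu}$. Normalize $p_0\mathbf 1_{\mathcal B(3R)}$ to have integral one, and convolve it with a fixed smooth $K$-invariant density supported in $\mathcal B(1)$. Call the result $f_0$.

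The error lies in some fixed ball with probability at least $\frac12$. So (5.9) and (5.10) show that, for large $n$,
$$f_0\gg p_0\quad\text{and}\quad Uf_0\gg p_0\qquad\text{on }\mathcal B(2R).$$
Also $\|\Delta^{\sigma/2}f_0\|^2\ll R^{-m}\to0$.

*The hypotheses.* Choose $0<c_1<\frac12$ so small that $p_0\ge\delta^\sigma$ on $\mathcal B(c_1\log n)$ for large $n$. Let $\{x_j\}$ be a maximal $3\delta$-separated subset of this ball. By (5.9) and (5.10), $\delta^d\sum_jp_0(x_j)\asymp1$. For $\epsilon_j=\pm1$, put
$$g_j=g(\cdot\ominus x_j),\qquad\alpha_j=c_2\,\delta^\sigma p_0(x_j)^{1/2},\qquad f_\epsilon=f_0+\sum_j\epsilon_j\alpha_jg_j .$$
The $g_j$ have disjoint supports, and $\alpha_j/p_0(x_j)\le c_2\delta^{\sigma/2}$. So, for large $n$, each $f_\epsilon$ is a smooth density with $f_\epsilon\ge f_0/2$. By (5.11) and interpolation between integer powers of $\Delta$,
$$\|\Delta^{\sigma/2}(f_\epsilon-f_0)\|^2\ll\delta^{d-2\sigma}\sum_j\alpha_j^2\ll c_2^2 .$$
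Thus $f_\epsilon\in H_\sigma(Q)$ if $c_2$ is small.

Suppose that $\epsilon$ and $\epsilon'$ differ only in coordinate $j$. By (5.9) and (5.11), the squared Hellinger distance between $Uf_\epsilon$ and $Uf_{\epsilon'}$ is at most a constant times
$$\alpha_j^2\int_{\mathcal B(2R)}\frac{(Ug_j)^2}{p_0}+\alpha_j\int_{\mathcal B(2R)^c}|Ug_j|\ \ll\ \frac{\alpha_j^2\,\delta^{d+2\beta}}{p_0(x_j)}+\mathbb P\{\operatorname{dist}(\varepsilon,I)>R\}\ \ll\ \frac1n .$$
The testing affinity of the two $n$-fold products is therefore bounded away from zero. Assouad's lemma [18, §2.7] gives $\mathcal R_n\gg\sum_j\alpha_j^2\|g\|^2\asymp\delta^{2\sigma}$. ∎

### Construction of the Errors

*Proof of Theorem 3.* For $R>0$, let $D_R=\exp(R\operatorname{diag}\varrho)$. By the Cauchy-Binet formula,
$$|(k'D_Rk)_p|=e^{R(\varrho_1+\dots+\varrho_p)}\big(|k_p|^2+\epsilon_p(k)\big),\qquad0\le\epsilon_p(k)\le e^{-R/2},$$
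where, in this proof, $|k_p|$ is the leading principal minor of order $p$ of $k$.

The Gindikin-Karpelevich formula [9, Ch. IV, §6] states that
$$\int_K\prod_{p<m}\big(|k_p|^2\big)^{s_p}\,\mathrm dk=\prod_{j\le l<m}\frac{B\big(\frac12,\,s_j+\dots+s_l+\frac12(l-j+1)\big)}{B\big(\frac12,\frac12(l-j+1)\big)},$$
provided the arguments of the beta functions have positive real parts. In particular, $(|k_p|^2)^{-1/4}$ is integrable. Let $c(u)$ be the value of the integral at $s_p=iu_{p,p+1}$. By Stirling's formula, $|c(u)|\asymp\omega(u)^{-1/2}$. Since $\log(1+x)\le4x^{1/4}$,
$$\big|h_{\varrho+iu}(D_R)-e^{iRu\cdot\varrho}c(u)\big|\ll|u|\,e^{-R/8}.\tag{5.12}$$
On the unitary spectrum, Harish-Chandra's estimate for $h_0$ [9, Ch. IV] gives
$$|h_{iu}(D_R)|\le h_0(D_R)\ll e^{-R|\varrho|^2/2}.$$

For $j\ge0$, choose $R_j\ge C_0(j+1)$ so large that
$$h_0(D_{R_j})\,e^{-4^{-j}|u|^2}\le|\widehat{\mu_0}(iu)|\qquad\text{for all }u.\tag{5.13}$$
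If $\widehat{\mu_0}=(1+\gamma\lambda_r)^{-\beta/2}$, we may take $R_j=C_0(j+1)$ with $C_0$ large.

Let $\theta_j$ be uniform on $[0,1]$ and $\xi_j$ uniform on $[1,2]$, all independent. Let $\mu_j'$ be the convolution of the heat kernel at time $4^{-j}$ with the uniform law on the $K$-orbit of $e^{\theta_j}D_{R_j}$. Its transform is
$$\widehat{\mu_j'}(r)=\exp\Big(-4^{-j}\lambda_r+\theta_j\sum_pr_p\Big)\,h_r(D_{R_j}).$$
Put $b=\beta_1-(d-m)/2>0$. Let $\pi_j$ be proportional to $2^{-jb}$, with $\sum_j\pi_j=\eta/4$. Define
$$\mu=\frac{\mu_0+\sum_j\pi_j\xi_j\mu_j'}{1+\sum_j\pi_j\xi_j}.$$
By (5.13), $|\widehat\mu(iu)/\widehat{\mu_0}(iu)-1|\le2\sum_j\pi_j\xi_j\le\eta$.

*The upper bound.* If $C_0$ is large, (5.12) gives
$$|\widehat{\mu_j'}(\varrho+iu)|\ll\omega(u)^{-1/2}e^{-4^{-j}|u|^2/2}\ \text{ for all }u,\qquad|\widehat{\mu_j'}(\varrho+iu)|\gg\omega(u)^{-1/2}\ \text{ for }|u|\le2^j.\tag{5.14}$$
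Fix $u$ with $\bar u=\sum_pu_p\ne0$, and take $j$ with $2^{j-1}<\langle u\rangle\le2^j$. Condition on all the random parameters except $\xi_j$ and $\theta_j$. The numerator of $\varphi_1(u)$ then has the form $A+A'\xi_je^{i\theta_j\bar u}$, with $|A'|\gg\langle u\rangle^{-\beta_1}$. The variable $\xi_je^{i\theta_j\bar u}$ has a planar density bounded by $C(1+1/|\bar u|)$. Hence, for $0<\alpha<1$,
$$\mathbb E\,|\varphi_1(u)|^{-2\alpha}\le C_\alpha\langle u\rangle^{2\alpha\beta_1}(1+1/|\bar u|)^\alpha .$$
It follows that, almost surely,
$$\int|\varphi_1(u)|^{-2\alpha}\langle u\rangle^{-2\beta_1-m}\,\mathrm du<\infty\qquad\text{for every rational }\alpha\in(0,1).$$
Fix such a realization of $\mu$. Since $1+x\ge x^\alpha$, the integral in (4.1) with $\tau=1$ is $O(n^{-\alpha}T^{\beta_1+d/2})$. Take $T=n^{2/(2\sigma+2\beta_1+d)}$ and let $\alpha\uparrow1$. This gives the upper bound.

*The lower bounds.* Now let $\widehat{\mu_0}=(1+\gamma\lambda_r)^{-\beta/2}$ with $\beta>\beta_1$. The $R_j$ grow linearly and the $\pi_j$ decay geometrically, so $\mu$ has an exponential moment. By (5.14),
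$$|\varphi_1(u)|\ll\langle u\rangle^{-\beta}+\omega(u)^{-1/2}\langle u\rangle^{-b}.$$
Thus (4.2) holds with $S=V$ and exponent $\beta_1$, and Theorem 2 gives the lower bound for $\mathcal R_n$.

Finally, consider the estimator of [11] with cut-off $T$. Let $f^T$ be the projection of $f$ onto $\{\lambda_{iu}<T\}$. By (2.2)–(2.4), its risk is exactly
$$\|f-f^T\|^2+\frac1n\Big(\int_{\lambda_{iu}<T}\frac{\Omega_0(iu)}{|\varphi_0(u)|^2}\,\mathrm du-\|f^T\|^2\Big).$$
The norm $\|f\|$ is bounded on $H_\sigma(Q)$, because $\lambda_{iu}\ge|\varrho|^2>0$. So the risk of this estimator in the model with error $\mu_0$ is at most $4$ times its risk in the model with error $\mu$, plus $O(1/n)$. By Theorem 2, applied to $\mu_0$, the former has supremum $\gg n^{-2\sigma/(2\sigma+2\beta+d)}$. The same is therefore true of the latter. ∎
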